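# On One-Shot Methods with Additional Constraints in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-shot methods extend a contractive state solver to an optimization method. Additional equality constraints come without such a solver. One only knows that their Jacobian is regular, and the existing theory exploits this through inner products. We ask what regularity yields in other norms.

There are norms on $\mathbb R^p$ in which linear constraints with condition number at most 169 force every deterministic method to spend a positive power of $p$ Jacobian and adjoint products before the residual decreases. In contrast, if the norms have bounded UMD constants, as those of $L^q$ and $W^{k,q}$ do for fixed $1<q<\infty$, then $O(\kappa\log(1/\varepsilon))$ products suffice for condition number $\kappa$, in every dimension. This is the Hilbert space bound. In $\ell_q$ it is optimal for deterministic methods in high dimension.

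The method replaces the design and multiplier preconditioners by nonlinear maps that remember one iterate. These maps have a closed form in $\ell_q$, and for general norms we prove their existence. The best constant in the underlying inequality is exactly the UMD constant. As a consequence, smooth nonlinear design problems can be solved near a regular KKT point with bounded retardation, whatever the norm in which the solver contracts.

## 1 Introduction

We consider design problems
$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\qquad h(y,u)=0, \tag{1}$$
with a state $y\in\mathbb R^n$, a design $u\in\mathbb R^m$, a contractive state solver $G$, and $p\le m$ additional constraints $h$. One-shot methods advance the state, the adjoint and the design together [3, 13]. Their aim is *bounded retardation*: the optimization should cost a multiple of one simulation that does not grow under mesh refinement [11].

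Walther, Gauger, and Richert [23] included the constraint $h=0$ by adding an update for its multiplier; see also [9, 24]. Their framework has a design preconditioner $B$ and a multiplier preconditioner $\check B$. Both are positive definite matrices, and all spaces are Hilbert spaces.

For the state equation the Hilbert structure is irrelevant, because a contraction converges in any norm. The additional constraints are different, since they are only assumed to have a regular Jacobian. Moreover, mesh-independent bounds for nonlinear PDEs are often available in $W^{k,q}$ or in the maximum norm rather than in a Hilbert norm [14]. Passing from $\ell_q^p$ to $\ell_2^p$ may multiply a condition number by a power of $p$. Hence it is not clear whether regularity in the natural norms of a problem gives bounded retardation, or what should take the place of $B$ and $\check B$.

The question arises already for a linear constraint $Ax=b$ with condition number $\kappa$, accessed through products with $A$ and $A^\top$. In Hilbert spaces the complexity is of order $\kappa\log(1/\varepsilon)$ [8, 19]. Methods for Banach spaces rely on duality maps or mirror maps [20, 21].

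For $A:\ell_q\to\ell_q$ with $q>2$, the best dimension-free bound known to us is
$$O\big(\kappa^{2q/(q+2)}\log(1/\varepsilon)\big).$$
It follows by restarting the method of Nemirovski and Nesterov [20] on $\|Ax-b\|_q^2$. The rate of that method cannot be improved for general smooth convex functions [12]. The Banach space version [15] of the Chambolle–Pock method [7] needs a 2-convex domain and a 2-smooth range. For isomorphic spaces, this forces a Hilbert structure.

Two further approaches use more information about $A$. A change of density turns an $L^q$ operator into an $L^2$ operator [18], but the density depends on the operator. Sherman's method for the maximum norm [22] uses the absolute values of the entries of $A$.

We show that a useful quantity here is the UMD constant $\beta$ of martingale theory. The results are as follows.

- A primal-dual iteration with one product with $A$ and one with $A^\top$ per step solves convex problems with linear constraints at the rate $O(\beta_X\beta_W/k)$, where $A:X\to W$. It solves regular linear systems in $O(\beta_X\beta_W\,\kappa\log(1/\varepsilon))$ steps. For linear systems in $\ell_q$, the remaining work per step is linear in the dimension.
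- The inequality that the preconditioners must satisfy has the best constant $\beta$. Without memory, only Hilbert structures satisfy it. One step of memory is enough to attain $\beta$.
- Near a regular KKT point, problem (1) can be solved by a multistep scheme with second-order adjoints whose retardation is independent of the dimensions.
- For deterministic methods, the dependence on $\kappa$ is optimal in $\ell_q$, and no dimension-free bound holds for all norms.

The main tool is Burkholder's biconvex function [4, 5]. Foster, Rakhlin, and Sridharan [10] used such functions to build online learning algorithms, with regret bounded by a Rademacher average of the gradients. We use them differently, as two-point mirror maps whose *alternating* regret is bounded independently of the gradients. Such a bound was known for Euclidean gradient steps [2]. Bounds that grow with the number of steps were obtained for constrained problems in [6, 25].

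The paper is organized as follows. Section 2 states the assumptions. The preconditioners are constructed and characterized in Section 3, and the coupled iteration is analyzed in Section 4. Section 5 gives the closed form in $\ell_q$. Nonlinear design problems are treated in Section 6 and lower bounds in Section 7. Section 8 concludes.

## 2 Problem Statement

All spaces are real, finite dimensional and normed. Dual spaces carry the dual norm, $\langle\cdot,\cdot\rangle$ is the duality pairing, and $A^\top$ is the adjoint of $A$. For $1<r<\infty$ we write $r'=r/(r-1)$ and $r^*=\max\{r,r'\}$. Arithmetic is exact.

With the shifted Lagrangian $N=f+\langle\lambda,G\rangle+\langle\mu,h\rangle$, put $v=(y,\lambda)$ and $z=(u,\mu)$. The KKT conditions of (1) then read
$$v=\mathcal G(v,z)\equiv(G,\,N_y^\top),\qquad 0=\mathcal H(v,z)\equiv(N_u^\top,\,h). \tag{2}$$
We fix a norm for $v$, a norm on the space $Z$ of the variables $z$, and a norm on the range space $W$ of $\mathcal H$. Pairs $(v,z)$ carry the sum norm. Let $(v^*,z^*)$ solve (2).

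**Assumption 2.1** (Contraction and Smoothness). *There are $\rho<1$ and $\Gamma\ge2$ such that, on the ball of radius $1/\Gamma$ around $(v^*,z^*)$,*
$$\|\mathcal G_v\|\le\rho,\qquad\|\mathcal G_z\|\le\Gamma(1-\rho),\qquad\|\mathcal H'\|\le\Gamma,$$
*and $\mathcal G'$ and $\mathcal H'$ have the Lipschitz constants $\Gamma(1-\rho)$ and $\Gamma$, respectively.*

The matrix $\mathcal G_v$ is block triangular with diagonal blocks $G_y$ and $G_y^\top$. If $\|G_y\|\le\rho_0<1$ in some norm, one therefore obtains $\rho=(1+\rho_0)/2$ near the solution by measuring $\lambda$ in a small multiple of the dual norm. The factors $1-\rho$ reflect the scaling of a pseudo-time step. They can always be achieved by enlarging $\Gamma$.

**Assumption 2.2** (Regularity). *The reduced KKT matrix*
$$K=\mathcal H_z+\mathcal H_v(I-\mathcal G_v)^{-1}\mathcal G_z:Z\to W,$$
*evaluated at $(v^*,z^*)$, is invertible with $\|K\|\le M$ and $\|K^{-1}\|\le\min\{\kappa/M,\Gamma\}$.*

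A *sweep* is one evaluation of $(\mathcal G,\mathcal H)$, or one product of its Jacobian or transposed Jacobian with a vector. The norms and the constants above are known to the method, and only sweeps are counted. The *retardation* is $1-\rho$ times the number of sweeps needed to halve the error bound.

The geometry of a space $X$ enters through its *UMD constant* $\beta_r(X)$. This is the least $\beta$ such that
$$\mathbb E\Big\|\sum_i\epsilon_id_i\Big\|^r\le\beta^r\,\mathbb E\Big\|\sum_id_i\Big\|^r \tag{3}$$
for all signs $\epsilon_i=\pm1$ and all finite $X$-valued martingale difference sequences on finite probability spaces. We use the following facts from [16, Chapter 4].

- Duality gives $\beta_{r'}(X^*)=\beta_r(X)$.
- Hilbert spaces have $\beta_2=1$.
- Subspaces and quotients of $L^q$ have $\beta_q\le q^*-1$.
- Changing the exponent $r$ changes $\beta_r$ by a factor that depends only on the two exponents.

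In particular, conforming finite element spaces with a $W^{k,q}$ norm have UMD constants bounded independently of the mesh, and so do their duals.

## 3 Preconditioners with Memory

A matrix preconditioner maps an accumulated gradient $\xi_t\in X^*$ to the iterate $x_t=B^{-1}\xi_t$. More generally, a *preconditioning rule* assigns a point $x_t\in X$ to each finite sequence $\xi_1,\dots,\xi_t\in X^*$. Throughout,
$$\xi_0=0,\qquad x_0=0,\qquad\bar x_t=\tfrac12(x_t+x_{t-1}).$$
We say that the rule has the *constant $C$* for the exponent $r$ if
$$\sum_{t=1}^k\langle\xi_t-\xi_{t-1},\,w-\bar x_t\rangle\le\frac1r\Big(C^r\|w\|^r-\|w-x_k\|^r\Big) \tag{4}$$
for all $k$, all sequences $(\xi_t)$, and all $w\in X$.

In a Euclidean space, the rule $x_t=\xi_t$ gives equality in (4) with $r=2$ and $C=1$. No term in (4) pays for the size of the steps, and this is the property that we want to keep in other norms.

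The following lemma is due to Burkholder; see [4] and [16, Section 4.5]. We include the proof for the form needed here.

**Lemma 3.1** (Burkholder function). *Let $\beta\ge\beta_r(X)$. There is a continuous symmetric function $\zeta:X\times X\to\mathbb R$, convex in each argument separately, such that*
$$\zeta(a,0)\ge0,\qquad\zeta(a,c)\le\bar\zeta(a,c)\equiv\beta^r\Big\|\frac{a+c}2\Big\|^r-\Big\|\frac{a-c}2\Big\|^r. \tag{5}$$
*Every such function satisfies*
$$\zeta(a,c)\ge-\beta^r(1+\|c\|)^r(1+\|a\|)^{r-1}. \tag{6}$$

*Proof.* Consider finite martingales $(a_i,c_i)_{0\le i\le j}$ that start at $(a,c)$, move only $a_i$ in odd steps, and move only $c_i$ in even steps. Let $\zeta(a,c)$ be the infimum of $\mathbb E\,\bar\zeta(a_j,c_j)$ over them.

The constant martingale gives $\zeta\le\bar\zeta$. Since idle steps may be inserted, $\zeta$ is symmetric. It is also even. If $a=\theta a'+(1-\theta)a''$, a martingale may first move to $a'$ or $a''$ with probabilities $\theta$ and $1-\theta$ and then continue arbitrarily. This proves convexity in $a$, and hence in $c$.

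For a martingale starting at $(0,0)$, the differences of $a_i-c_i$ are those of $a_i+c_i$ with alternating signs. Thus (3) gives $\zeta(0,0)\ge0$. Evenness and convexity yield $\zeta(a,0)\ge0$.

For $s>0$, convexity in the second argument gives
$$0\le(1+s)\,\zeta(a,0)\le s\,\zeta(a,c)+\bar\zeta(a,-sc).$$
The choice $s=1+\|a\|$ proves (6). Hence $\zeta$ is finite, and a finite separately convex function in finite dimensions is continuous. □

We fix a function $\zeta$ with these properties. Let $\xi\in X^*$ and $x^-\in X$, and let $\psi$ be closed, proper and convex. We write
$$x\in\mathcal B_X(\xi,\psi,x^-)$$
if the midpoint $(x+x^-)/2$ minimizes the convex function
$$w\mapsto\frac1r\,\zeta(x,2w-x)-\langle\xi,w\rangle+\psi(w). \tag{7}$$
For $\psi=0$ this means that $\xi\in\frac2r\,\partial_2\zeta(x,x^-)$. Thus one differentiates with respect to the old iterate and solves for the new one. In a Euclidean space, $\zeta(a,c)=\langle a,c\rangle$ gives $x=\xi$.

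**Proposition 3.2** (Existence of the step). *The set $\mathcal B_X(\xi,\psi,x^-)$ is nonempty.*

*Proof.* Fix $w_0$ with $\psi(w_0)<\infty$, and let $\Omega$ be a closed ball around $0$ that contains $w_0$. For $\bar x\in\Omega$, consider the set of minimizers over $\Omega$ of (7) with $x=2\bar x-x^-$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\bar x$.

Comparing $\bar x$ with $w_0$ and using (5), we obtain
$$\frac1r\zeta(x,x^-)-\langle\xi,\bar x\rangle+\psi(\bar x)\le\frac1r\big(\beta^r\|w_0\|^r-\|x-w_0\|^r\big)-\langle\xi,w_0\rangle+\psi(w_0).$$
By (6), and since $\psi$ has an affine minorant, the left side is at least $-C(1+\|x\|)^{\max\{1,r-1\}}$ with $C$ independent of $\Omega$. As $r>1$, this bounds $\|x\|$ independently of $\Omega$. For a large ball, $\bar x$ is therefore an interior point, and by convexity it is a global minimizer. □

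**Proposition 3.3** (Three-point inequality). *If $x_t\in\mathcal B_X(\xi_t,t\psi,x_{t-1})$ for $t=1,\dots,k$, then for all $w\in\operatorname{dom}\psi$*
$$\sum_{t=1}^k\Big(\langle\xi_t-\xi_{t-1},w-\bar x_t\rangle+\psi(\bar x_t)-\psi(w)\Big)\le\frac1r\Big(\beta^r\|w\|^r-\|w-x_k\|^r\Big). \tag{8}$$

*Proof.* Let
$$\Theta_t(w)=\tfrac1r\zeta(x_t,2w-x_t)-\langle\xi_t,w\rangle+t\psi(w),\qquad\Theta_0(w)=\tfrac1r\zeta(0,2w)\ge0.$$
Since $2\bar x_t-x_t=x_{t-1}$ and $2\bar x_t-x_{t-1}=x_t$, the symmetry of $\zeta$ gives
$$\min\Theta_t=\Theta_t(\bar x_t)=\Theta_{t-1}(\bar x_t)-\langle\xi_t-\xi_{t-1},\bar x_t\rangle+\psi(\bar x_t).$$
Now use $\Theta_{t-1}(\bar x_t)\ge\min\Theta_{t-1}$ and sum over $t$. Together with (5), this yields
$$\sum_{t=1}^k\big(\psi(\bar x_t)-\langle\xi_t-\xi_{t-1},\bar x_t\rangle\big)\le\Theta_k(w)\le\frac1r\big(\beta^r\|w\|^r-\|w-x_k\|^r\big)-\langle\xi_k,w\rangle+k\psi(w),$$
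which is (8). □

The next theorem shows that the constant cannot be improved and that the memory cannot be removed.

**Theorem 3.4** (Characterization). *Let $X\neq\{0\}$ and $1<r<\infty$.*

*(a) The least constant of any preconditioning rule on $X$ is $\beta_r(X)$. It is attained by a rule that uses only $\xi_t$ and $x_{t-1}$.*

*(b) Suppose that a rule of the form $x_t=\Phi(\xi_t)$ has the constant $C$. Then $r=2$, the map $\Phi$ is linear and symmetric, and*
$$C^{-2}\|\xi\|^2\le\langle\xi,\Phi\xi\rangle\le\|\xi\|^2.$$
*In particular, $C$ is at least the Banach–Mazur distance of $X$ from Euclidean space, which is $m^{|1/2-1/q|}$ for $X=\ell_q^m$.*

*Proof.* (a) Propositions 3.2 and 3.3 with $\psi=0$ give a rule with the constant $\beta_r(X)$.

Conversely, let a rule have the constant $C$, and let $d_1,\dots,d_k$ be martingale differences in $X^*$. Apply the rule to $\xi_t=\xi_{t-2}+2d_t$ with $\xi_{-1}=\xi_0=0$. Put
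$$s=\tfrac12(\xi_k+\xi_{k-1})=\sum_td_t,\qquad a=\tfrac12(\xi_k-\xi_{k-1})=\sum_t(-1)^{k-t}d_t.$$
After summation by parts, the left side of (4) is
$$\langle s,w\rangle+\langle a,w-x_k\rangle-\sum_{t<k}\langle d_{t+1},x_t\rangle.$$
Young's inequality therefore gives
$$\langle s,w\rangle-\frac{C^r}r\|w\|^r\le\frac1{r'}\|a\|^{r'}+\sum_{t<k}\langle d_{t+1},x_t\rangle.$$
The supremum of the left side over $w$ is $\|s\|^{r'}/(r'C^{r'})$. The last sum has mean zero, because $x_t$ depends only on $d_1,\dots,d_t$. Hence $\mathbb E\|s\|^{r'}\le C^{r'}\,\mathbb E\|a\|^{r'}$.

Replacing $d_t$ by $(-1)^{k-t}d_t$ exchanges $s$ and $a$. Inserting zero differences produces every sign pattern. Thus $\beta_r(X)=\beta_{r'}(X^*)\le C$.

(b) Taking $k=1$, $\xi_1=0$ and $w=0$ shows that $\Phi(0)=0$. The sequence $\xi,\xi',0$ with $w=0$ gives $\langle\xi,\Phi(\xi')\rangle\le\langle\xi',\Phi(\xi)\rangle$. Exchanging $\xi$ and $\xi'$ yields equality, so $\Phi$ is linear and symmetric.

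For $k=1$, drop the last term of (4) and maximize over $w$. This gives
$$\frac{\|\xi\|^{r'}}{r'C^{r'}}\le\frac12\langle\xi,\Phi\xi\rangle\qquad\text{for all }\xi.$$
By scaling, $r=2$, and the lower bound follows. The choice $w=0$ gives $\|\Phi\xi\|^2\le\langle\xi,\Phi\xi\rangle\le\|\xi\|\,\|\Phi\xi\|$, which implies the upper bound. □

## 4 The Coupled Iteration

Let $A:X\to W$ be linear with $\|A\|\le M$, and let $b\in W$. For known closed proper convex functions $f$ on $X$ and $g$ on $W^*$, consider
$$L(x,\mu)=f(x)+\langle\mu,Ax-b\rangle-g(\mu).$$
Fix $\beta_X\ge\beta_r(X)$ and $\beta_W\ge\beta_r(W)$. We use the construction of Section 3 with the exponent $r$ on $X$ and with the exponent $r'$ on $W^*$. Starting from zero in all variables, the iteration is
$$\begin{aligned}\xi_t&=\xi_{t-1}-\tau A^\top\mu_{t-1},&x_t&\in\mathcal B_X(\xi_t,\,t\tau f,\,x_{t-1})&&\text{(design step)},\\ \eta_t&=\eta_{t-1}+\sigma(Ax_t-b),\quad&\mu_t&\in\mathcal B_{W^*}(\eta_t,\,t\sigma g,\,\mu_{t-1})\quad&&\text{(multiplier step)}.\end{aligned} \tag{9}$$
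Its output consists of the averages
$$\hat x_k=\frac1k\sum_{t=1}^k\bar x_t,\qquad\hat\mu_k=\frac1k\sum_{t=1}^k\bar\mu_t.$$

The iteration stores a fixed number of vectors, and the two preconditioners do not depend on $A$. For Hilbert norms and $f=g=0$, it consists of design and multiplier updates with matrices $B$ and $\check B$ as in [23]. Here they are taken in Gauss–Seidel order, and the multiplier moves in the ascent direction.

**Theorem 4.1** (Convergence rate). *Given $R,S>0$, choose*
$$\tau=\frac{2(\beta_XR)^{r-1}}{M\beta_WS},\qquad\sigma=\frac{2(\beta_WS)^{r'-1}}{M\beta_XR}. \tag{10}$$
*Then for all $x\in\operatorname{dom}f$ and $\mu\in\operatorname{dom}g$ with $\|x\|\le R$ and $\|\mu\|\le S$,*
$$L(\hat x_k,\mu)-L(x,\hat\mu_k)\le\frac{\beta_X\beta_W\,MRS}k. \tag{11}$$

*Proof.* Put $c_t=\langle\mu_t-\mu,A(x_t-x)\rangle$. The product rule for differences reads
$$c_t-c_{t-1}=\langle\bar\mu_t-\mu,A(x_t-x_{t-1})\rangle+\langle\mu_t-\mu_{t-1},A(\bar x_t-x)\rangle.$$
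The terms of $L(\bar x_t,\mu)-L(x,\bar\mu_t)$ that involve $A$ and $b$ add up to
$$\langle\bar\mu_t,A(\bar x_t-x)\rangle+\langle\mu-\bar\mu_t,A\bar x_t-b\rangle.$$
Consequently,
$$\begin{aligned}L(\bar x_t,\mu)-L(x,\bar\mu_t)={}&\big[\langle-A^\top\mu_{t-1},x-\bar x_t\rangle+f(\bar x_t)-f(x)\big]\\&+\big[\langle\mu-\bar\mu_t,Ax_t-b\rangle+g(\bar\mu_t)-g(\mu)\big]+\tfrac12(c_t-c_{t-1}).\end{aligned}$$
We sum over $t$ and apply Proposition 3.3 to each bracket. With $\tilde R=\beta_XR$ and $\tilde S=\beta_WS$, the sum is at most
$$\frac{\tilde R^r-\|x-x_k\|^r}{\tau r}+\frac{\tilde S^{r'}-\|\mu-\mu_k\|^{r'}}{\sigma r'}+\frac{c_k-c_0}2.$$
By Young's inequality and (10),
$$\frac{c_k}2\le\frac{M\tilde R\tilde S}2\left(\frac{\|x-x_k\|^r}{r\tilde R^r}+\frac{\|\mu-\mu_k\|^{r'}}{r'\tilde S^{r'}}\right)=\frac{\|x-x_k\|^r}{\tau r}+\frac{\|\mu-\mu_k\|^{r'}}{\sigma r'}.$$
The remaining terms are at most $\frac12M\tilde R\tilde S+\frac12MRS\le M\tilde R\tilde S$. Jensen's inequality completes the proof. □

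We say that $A$ has *condition at most $\kappa$* if $\|A\|\le M$ and every $b\in W$ has a preimage of norm at most $\kappa\|b\|/M$. For an invertible $A$, this is the usual notion.

**Corollary 4.2** (Linear constraints). *Let $g=0$.*

*(a) If $(x^*,\mu^*)$ is a saddle point of $L$ with $\|x^*\|\le R$ and $2\|\mu^*\|\le S$, then*
$$|f(\hat x_k)-f(x^*)|\le\frac{\beta_X\beta_WMRS}k,\qquad\|A\hat x_k-b\|\le\frac{2\beta_X\beta_WMR}k.$$

*(b) If $f=0$ and $Ax=b$ has a solution of norm at most $R$, then*
$$\|A\hat x_k-b\|\le\frac{\beta_X\beta_WMR}k.$$

*(c) If $f=0$ and $A$ has condition at most $\kappa$, then for $0<\varepsilon<1$ the restarted iteration finds $x$ with $\|Ax-b\|\le\varepsilon\|b\|$ in at most*
$$\lceil2\beta_X\beta_W\kappa\rceil\,\lceil\log_2(1/\varepsilon)\rceil$$
*steps.*

*Proof.* Take $x=x^*$ in (11) and maximize over $\|\mu\|\le S$. This bounds $f(\hat x_k)-f(x^*)+S\|A\hat x_k-b\|$ by the right side of (11). The saddle point property gives $f(\hat x_k)-f(x^*)\ge-\frac S2\|A\hat x_k-b\|$. These two inequalities prove (a), and the first one with $f=0$ proves (b).

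For (c), use $R=\kappa\|b\|/M$ and $k=\lceil2\beta_X\beta_W\kappa\rceil$. By (b), the residual is halved. Then repeat with the new residual as the right-hand side. It is a linear combination of vectors that have already been computed. □

If $G$ and $h$ in (1) are affine and $f$ is convex, we may take $x=(y,u)$ and
$$Ax-b=(G(y,u)-y,\ h(y,u)).$$
Then (9) updates all variables with one primal and one adjoint evaluation per step. A closed convex admissible set for the design can be included in $f$.

## 5 Choice of the Preconditioners in $\ell_q$

For a general norm, Proposition 3.2 is only an existence statement. In $\ell_q$ the step has a closed form.

**Proposition 5.1** (Explicit step). *Let $X=\ell_q^m$, $r=q$, $\beta=q^*-1$, and $\gamma_q=q^*(1-1/q^*)^{q-1}$. For each coordinate $i$ put $s=\xi_i/\gamma_q$ and $c=x_i^-$, and define*
$$x_i=\begin{cases}\operatorname{sgn}(s)\,|s|^{1/(q-1)},&|s|\ge|c|^{q-1},\\[4pt]\operatorname{proj}_{[-|c|,|c|]}\dfrac{s\,|c|^{2-q}-|q-2|\,c}{q-1},&|s|<|c|^{q-1}.\end{cases} \tag{12}$$
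*Then $x\in\mathcal B_X(\xi,0,x^-)$ for a function $\zeta$ with the properties in Lemma 3.1.*

*Proof.* Let $\alpha=q(1-1/q^*)^{q-1}$. Burkholder [5] proved that, for all real $e$ and $d$,
$$\alpha\,(\beta|e|-|d|)\,(|e|+|d|)^{q-1}\le\beta^q|e|^q-|d|^q.$$
For $e=(a+c)/2$, $d=(a-c)/2$ and $\varrho=\max\{|a|,|c|\}$, the left side equals
$$\zeta_1(a,c)=\frac\alpha2\Big((q^*-2)\varrho^q+q^*\varrho^{q-2}ac\Big),\qquad\zeta_1(0,0)=0.$$
Hence $\zeta(a,c)=\sum_i\zeta_1(a_i,c_i)$ is continuous and symmetric and satisfies (5). Using $q(q^*-2)=q^*|q-2|$, one finds
$$\frac2{q\gamma_q}\,\partial_c\zeta_1(a,c)=\begin{cases}|a|^{q-2}a,&|c|<|a|,\\|c|^{q-2}\big((q-1)a+|q-2|c\big),&|c|>|a|.\end{cases} \tag{13}$$

To check convexity, let $a\ge0$. The derivative of the second branch with respect to $c$ is at least $(q-1)|q-2|\,|c|^{q-3}(|c|-a)\ge0$. Its limits at $c=\pm a$ are $(q-1\pm|q-2|)\,a^{q-1}$, and
$$q-1-|q-2|\le1\le q-1+|q-2|.$$
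Thus (13) is nondecreasing in $c$. The case $a<0$ follows since $\zeta_1$ is even.

It remains to show that $s$ lies in the subdifferential described by (13) at $(x_i,c)$. In the first case of (12), the first branch applies, possibly as a one-sided derivative. In the second case we may assume $c>0$. The fraction in (12) is then less than $c$.

If the fraction exceeds $-c$, the second branch applies. Otherwise $q<2$, $x_i=-c$, and
$$-c^{q-1}<s\le(3-2q)\,c^{q-1}.$$
The two bounds are the one-sided limits of (13) at $(-c,c)$, which proves the claim. □

The first case of (12) is the classical duality map. The correction acts only on coordinates whose magnitude would decrease. For the multiplier one uses (12) with $q'$ in place of $q$. Mesh weights can be absorbed by a diagonal scaling.

**Corollary 5.2** (Explicit complexity). *Let $A:\ell_q^m\to\ell_q^p$ have condition at most $\kappa$, and let $0<\varepsilon\le1/2$. For $1<q<\infty$, the restarted iteration (9) with (12) reduces the residual by the factor $\varepsilon$ in*
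$$O\big((q^*-1)^2\,\kappa\log(1/\varepsilon)\big)$$
*steps. For $q=1$ and $q=\infty$, $O(\kappa\log^2(2m)\log(1/\varepsilon))$ steps suffice. A step costs one product with $A$, one with $A^\top$, and $O(m)$ scalar operations, including powers.*

*Proof.* For $1<q<\infty$, apply Corollary 4.2(c). The maximum norm agrees up to a factor $e$ with the norm of exponent $2+\ln m$. The $\ell_1$ norm agrees up to the same factor with the norm of the conjugate exponent. □

## 6 Bounded Retardation

We return to the nonlinear problem. The state and the adjoint are now left to the contraction $\mathcal G$, so their norm needs no geometric property. Choose
$$\ell=\Big\lceil\frac{\ln(144\,\Gamma^3)}{1-\rho}\Big\rceil,\qquad k=\lceil32\,\beta_Z\beta_W\kappa\rceil,$$
where $\beta_Z\ge\beta_r(Z)$ and $\beta_W\ge\beta_r(W)$. Given $(v,z)$ and an error bound $R$, one *cycle* consists of the following steps.

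1. Perform $\ell$ steps $v\leftarrow\mathcal G(v,z)$.
2. With all derivatives frozen at the resulting point, define
$$A=\mathcal H_z+\mathcal H_v\sum_{j<\ell}\mathcal G_v^{\,j}\,\mathcal G_z,\qquad b=-\mathcal H(v,z).$$
3. Perform $k$ steps of (9) with $f=g=0$, using $(2M,2R,1)$ for $(M,R,S)$ in (10).
4. Set $z\leftarrow z+\hat x_k$ and $R\leftarrow R/2$.

**Theorem 6.1** (Bounded retardation). *Let Assumptions 2.1 and 2.2 hold. Suppose that*
$$\|z-z^*\|\le R,\qquad\|v-v^*\|\le3\Gamma R,\qquad R\le\frac1{288\,\Gamma^5}. \tag{14}$$
*Then (14) holds again after a cycle, with $R$ halved. The retardation is at most*
$$C\,\beta_Z\,\beta_W\,\kappa\ln\Gamma$$
*with an absolute constant $C$. This bound does not otherwise depend on $n$, $m$, $p$, $\rho$, or the norm chosen for $v$.*

*Proof.* For $\|z-z^*\|\le R$, the map $\mathcal G(\cdot,z)$ is a contraction of the ball of radius $3\Gamma R$ around $v^*$. Its fixed point $v(z)$ is $\Gamma$-Lipschitz. Since $\rho^\ell\le1/(144\Gamma^3)$, Step 1 yields
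$$\|v-v(z)\|\le4\Gamma R\,\rho^\ell\le\frac R{24\Gamma^2}. \tag{15}$$

Put $\Sigma=(I-\mathcal G_v)^{-1}\mathcal G_z$, so that $\|\Sigma\|\le\Gamma$. Marking the values at a second point by a tilde, we have
$$\Sigma-\tilde\Sigma=(I-\mathcal G_v)^{-1}\big(\mathcal G_z-\tilde{\mathcal G}_z+(\mathcal G_v-\tilde{\mathcal G}_v)\tilde\Sigma\big).$$
Thus $\Sigma$ has the Lipschitz constant $\Gamma(1+\Gamma)$. It follows that $\mathcal H_z+\mathcal H_v\Sigma$ has the Lipschitz constant $\Gamma(1+\Gamma)^2\le3\Gamma^3$.

At points within $2\Gamma R$ of the solution, this matrix therefore differs from $K$ by at most $6\Gamma^4R$. At the point of Step 2, it differs from $A$ by $\mathcal H_v\mathcal G_v^\ell\Sigma$. Hence
$$\|A-K\|\le\Gamma^2\rho^\ell+6\Gamma^4R\le\frac1{2\Gamma},\qquad\|A\|\le2M,\qquad\|A^{-1}\|\le2\|K^{-1}\|.$$

Let $e=z^*-z$. The function $\mathcal H(v(\cdot),\cdot)$ vanishes at $z^*$ and has the derivative $\mathcal H_z+\mathcal H_v\Sigma$. Together with (15), this gives
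$$\|Ke-b\|\le6\Gamma^4R^2+\frac R{24\Gamma}.$$
Therefore
$$\|Ae-b\|\le\Big(\Gamma^2\rho^\ell+12\Gamma^4R+\frac1{24\Gamma}\Big)R\le\frac R{8\Gamma}.$$
So $\|A^{-1}b-e\|\le R/4$, and in particular $\|A^{-1}b\|\le2R$. Corollary 4.2(b) now yields
$$\|\hat x_k-A^{-1}b\|\le\frac{2\kappa}M\cdot\frac{\beta_Z\beta_W\cdot2M\cdot2R}k\le\frac R4.$$
The new error in $z$ is thus at most $R/2$. By (15), the error in $v$ is at most $3\Gamma R/2$.

A product with $A$ or $A^\top$ takes at most $\ell+1$ sweeps. Hence a cycle takes $O(k\ell)$ sweeps, which proves the bound. □

If $Z$ and $W$ carry $\ell_q$ norms with the same $q$, the whole cycle is explicit by Proposition 5.1.

## 7 Lower Bounds

Both lower bounds concern the special case $m=p$, $f=0$ and $h=Au-b$ of (1). A *deterministic method* knows the norm and $b$. In each *round* it chooses two query vectors, as arbitrary functions of all previous answers, and receives their products with $A$ and $A^\top$. Finally, it returns a vector $x$.

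The first bound transfers the classical resisting oracle [19] to $\ell_q$.

**Proposition 7.1** (Optimality in $\kappa$). *For $1<q<\infty$ there is a constant $c_q$ with the following property. Let $\kappa\ge4c_q^2$ and $p=2^{3k+3}$. For every deterministic method with $k$ rounds, there is a system on $\ell_q^p$ with condition at most $\kappa$ for which*
$$\|Ax-b\|\ge\kappa^{-1/2}\exp\big(-4c_q^2(k+1)/\kappa\big)\,\|b\|.$$
*Hence order $\kappa\log(1/\varepsilon)$ rounds are necessary for $\varepsilon\le1/\kappa$.*

*Proof.* By Khintchine's inequality, the Rademacher functions give maps $Q:\ell_2^{3k+3}\to\ell_q^p$ and $P:\ell_q^p\to\ell_2^{3k+3}$ with $PQ=I$ and $\|P\|\,\|Q\|\le c_q$. For orthonormal vectors $w_1,\dots,w_{k+2}$, let
$$E=\sum_{i\le k+1}w_{i+1}w_i^\top,\qquad\theta=1-\frac{2c_q^2}\kappa,\qquad A=I-\theta QEP,\qquad b=Qw_1.$$
Then $\|A\|\le2c_q$, and the Neumann series gives $\|A^{-1}\|\le c_q/(1-\theta)$. So the condition is at most $\kappa$.

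Fix $w_1$. In round $i$, choose $w_{i+1}$ orthogonal to $w_1,\dots,w_i$, to the images under $P$ of all forward queries so far, and to the images under $Q^\top$ of all adjoint queries so far. The answers then do not depend on later choices. Choose $w_{k+2}$ in the same way and also orthogonal to $Px$.

The vector $w=\sum_i\theta^{k+2-i}w_i$ satisfies $(I-\theta E)^\top w=w_{k+2}$. Therefore
$$\langle w,P(b-Ax)\rangle=\theta^{k+1},\qquad\|w\|_2\le(1-\theta)^{-1/2}.$$
Since $\theta\ge1/2$, we have $\theta\ge e^{-2(1-\theta)}$, and the assertion follows. □

Next we show that some assumption on the norms is necessary. We use a norm defined by a supremum over paths, an idea that goes back to James's tree space [17]. The paths must be flexible enough to avoid all queries, while the correlation of any two paths must have bounded variation.

**Lemma 7.2** (A family of paths). *For $T\ge2$ there are $D=O(T^5\log T)$ and a family $\mathcal P$ of sequences $w=(w_1,\dots,w_T)$ of Euclidean unit vectors in $\mathbb R^D$ with the following properties.*

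*(a) An element of $\mathcal P$ can be chosen one entry at a time, with $w_t$ orthogonal to any $2T$ vectors specified just before its choice.*

*(b) For $w,w'\in\mathcal P$, the numbers $c_t=\langle w_t,w'_t\rangle$ satisfy $\sum_{t\ge2}|c_t-c_{t-1}|\le5$.*

*Proof.* For a unit vector $\omega\in\mathbb C^{4T+1}$, let
$$\phi(\omega)=(\omega,\ \omega\otimes\omega)/\sqrt2,$$
regarded as a real unit vector. A real linear functional of $\phi(\omega)$ is the real part of the sum of a complex linear form and a complex quadratic form in $\omega$. Any $4T$ nonconstant homogeneous polynomials in $4T+1$ complex variables have a common nonzero root. Hence $\omega$ can be chosen such that $2T$ given functionals vanish at $\phi(\omega)$.

Let $\chi$ be the Hermitian product of $\omega$ and $\omega'$. Then
$$\gamma\equiv\langle\phi(\omega),\phi(\omega')\rangle=\tfrac12\operatorname{Re}(\chi+\chi^2)\in[-9/16,\,1],$$
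and consequently $1-\gamma\le4(1-|\gamma|)$.

Consider the real tensor products $\tilde w_t=\phi(\omega_1)\otimes\dots\otimes\phi(\omega_t)$. The correlations of two such sequences are $\tilde c_t=\gamma_1\cdots\gamma_t$. Therefore
$$\sum_{t\ge2}|\tilde c_t-\tilde c_{t-1}|=\sum_{t\ge2}|\tilde c_{t-1}|(1-\gamma_t)\le4\sum_{t\ge2}\big(|\tilde c_{t-1}|-|\tilde c_t|\big)\le4.$$

It remains to reduce the dimension. The vectors $\tilde w_t$ lie in a space of dimension $n_t=\exp(O(T\log T))$. They depend on $O(T^2)$ bounded real parameters with Lipschitz constant $O(T)$. For $\delta=1/(8T)$, they thus have a net of accuracy $\delta/(10\sqrt{n_t})$ with $\exp(O(T^3\log T))$ points.

By the Johnson–Lindenstrauss lemma for sign matrices [1], there is a matrix $\Pi_t$ with $D=O(T^5\log T)$ rows and entries $\pm D^{-1/2}$ that preserves all inner products of net points up to $\delta$. Since $\|\Pi_t\|_2\le\sqrt{n_t}$, it preserves the inner products of all vectors $\tilde w_t$ up to $2\delta$.

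Let $w_t$ be the normalization of $\Pi_t\tilde w_t$. Then $|c_t-\tilde c_t|\le4\delta$, which proves (b). Orthogonality of $w_t$ to a given vector is a linear condition on $\phi(\omega_t)$, which proves (a). □

**Theorem 7.3** (Regularity alone is not sufficient). *For every $k\ge2$ there is a normed space $X$ of dimension $p=O(k^7\log k)$ with the following property. For every deterministic method with $k$ rounds, there are $A:X\to X$ and $b\ne0$ such that*
$$\|A\|\le13,\qquad\|A^{-1}\|\le13,\qquad\|Ax-b\|\ge\|b\|$$
*for the returned vector $x$.*

*Proof.* Let $T=k+2$, and take $\mathcal P$ from Lemma 7.2.

*The space.* On $\mathbb R^T$ let $(\Delta a)_t=a_t-a_{t-1}$ with $a_0=0$. We use cyclic indices $j\in\{-T+1,\dots,T\}$ and the norms
$$\nu_j(a)=\|a\|_1\quad(j\ge1),\qquad\nu_j(a)=\|\Delta a\|_1\quad(j\le0).$$
For $w\in\mathcal P$ and $e\in(\mathbb R^D)^T$, define
$$\iota_wa=(a_tw_t)_t,\qquad\pi_we=(\langle w_t,e_t\rangle)_t.$$
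Let $X_j$ be $(\mathbb R^D)^T$ with the norm
$$\|e\|_j=\max\Big\{\sup_{w\in\mathcal P}\nu_j(\pi_we),\ \max_t\|e_t\|_2\Big\},$$
and let $X$ be the $\ell_1$ sum of the spaces $X_j$. Its dimension is $2T^2D$.

The map $\pi_{w'}\iota_w$ multiplies $a_t$ by $c_t$. We have $|c_t|\le1$ and $\max_t|a_t|\le\nu_j(a)$. By Lemma 7.2(b), this map therefore has norm at most $6$ with respect to each $\nu_j$. Hence, between $(\mathbb R^T,\nu_j)$ and $X_j$,
$$\|\pi_w\|\le1,\qquad\|\iota_w\|\le6,\qquad\pi_w\iota_w=I.$$

*The operators.* Put $\Lambda_0=\Delta$, $\Lambda_T=\Delta^{-1}$, and $\Lambda_j=I$ otherwise. Each $\Lambda_j$ is an isometry from $\nu_j$ to $\nu_{j+1}$. Given paths $w^j\in\mathcal P$ with associated maps $\iota_j$ and $\pi_j$, define
$$(Ax)_{j+1}=x_{j+1}+\iota_{j+1}\big(\Lambda_j\pi_jx_j-\pi_{j+1}x_{j+1}\big).$$
This operator shifts the path components cyclically and fixes the kernels of the maps $\pi_j$. Its inverse is
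$$(A^{-1}x)_j=x_j+\iota_j\big(\Lambda_j^{-1}\pi_{j+1}x_{j+1}-\pi_jx_j\big).$$
Both operators have norm at most $13$.

*The answers.* Let $e_{j,t}\in X$ be the vector $w^j_t$ placed in block $j$ at level $t$. These vectors are orthonormal in the Euclidean sense. The matrix $A-I$ is a linear combination of the matrices $e_{j,t}e_{j',t'}^\top$, with coefficients that do not depend on the paths. A coefficient can be nonzero only if $|j-j'|\le1$ and $|t-t'|\le1$, or if $\{j,j'\}=\{T,-T+1\}$.

Let $\mathcal R_i=\{(j,t):|j|\le i,\ t\le i\}$. Fix the vectors with indices in $\mathcal R_1$, and set $b=e_{1,1}$. Then $\|b\|=1$.

In round $i$, choose the vectors with indices in $\mathcal R_{i+1}\setminus\mathcal R_i$ in the order of increasing $t$, orthogonal to all queries so far. After the last round, choose all remaining vectors orthogonal to all queries and to the output $x$. At most $2k+1\le2T$ conditions occur, so Lemma 7.2(a) permits these choices.

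The queries of round $i$ are then orthogonal to all vectors with indices outside $\mathcal R_i$. Since $i\le T-2$, both answers involve only vectors with indices in $\mathcal R_{i+1}$. They can therefore be given in round $i$, and they are consistent with the final operator.

*The residual.* The index $(0,T)$ is not in $\mathcal R_{k+1}$, so $a=\pi_0x_0$ satisfies $a_T=0$. The entries of
$$\pi_1(b-Ax)_1=(1,0,\dots,0)-\Delta a$$
therefore sum to $1$. Hence $\|b-Ax\|\ge1$. □

## 8 Conclusion and Outlook

A contractive state equation can be solved at a dimension-free rate in every norm. Regular additional constraints cannot, at least not by deterministic methods. For norms with bounded UMD constants, however, regular linear constraints need the same order of Jacobian and adjoint products as in a Hilbert space, and nonlinear design problems can be solved locally with bounded retardation. The required change is that the preconditioners become nonlinear and remember one iterate. In $\ell_q$ this amounts to the coordinatewise formula (12).

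Three questions remain open. Theorem 3.4 shows that the UMD property is necessary for inequality (4), but not that it is necessary for every method whose cost is linear in $\kappa$. Theorem 7.3 does not cover randomized methods. Finally, our general bounds count only products and sweeps, and it would be useful to have closed forms such as (12) for Sobolev norms on unstructured meshes.
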